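# Convergence of Approximate Schrödinger Bridge with Bounded Cost by Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng et al. (2023) bound the dual gap of iterative proportional fitting (IPF) with approximate marginals and a bounded cost by a geometric term plus the approximation error. We give a short, elementary proof of this theorem. The main step rounds an IPF iterate to an exact coupling and applies weak duality to that coupling. It needs no centered algorithm, no strong concavity of the dual, and no information about the optimal potentials. The contraction factor improves from $1-e^{-24\|c\|_\infty/\varepsilon}$ to $1-e^{-8\|c\|_\infty/\varepsilon}$, and the smoothness assumption is removed. We also determine exactly for which marginals the theorem holds on all of $\mathbb R^d$.

## 1. Introduction

The IPF, or Sinkhorn, algorithm computes a Schrödinger bridge by fitting its two marginals in turn. In generative modeling each fit is learned and therefore inexact. Theorem 1 of Deng et al. (2023) states that, for a bounded cost $c$, a regularizer $\varepsilon$ and score errors of size $\epsilon$, the dual gap $\Delta_k$ after $k$ iterations satisfies

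$$\Delta_k\le \beta_\varepsilon^k\,\Delta_0+O(\epsilon),\qquad \beta_\varepsilon=1-e^{-24\|c\|_\infty/\varepsilon}.\tag{1}$$

Their proof follows the coordinate-ascent analysis of Carlier (2022); see also Nutz (2022). It centers the iterates, bounds them and the optimal potentials uniformly, and combines strong concavity in $L^2$ with a Lipschitz estimate for the gradient. The errors are then carried through each first-order condition by weighted moment estimates.

Other approaches to exact IPF are available. The Hilbert metric (Franklin & Lorenz, 1989; Chen et al., 2016) and Dobrushin coefficients (Akyildiz et al., 2025) give contractions of the potentials or the marginals. These lead to a geometric bound on the gap, but (1) asks for more, since its prefactor is the initial gap itself. The gap is contracted directly by Chizat et al. (2024) and Chiarini et al. (2024), with much better dependence on $\varepsilon$, under additional regularity of the cost and the marginals. On finite spaces, Chen & Xu (2026) contract it using a lower bound on a Hessian.

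We replace the curvature analysis by one explicit coupling. The coupling itself is known: it is the rounding of Altschuler et al. (2017, Algorithm 2), and a total variation version of the shadow of Eckstein & Nutz (2022). Certifying a gap by a feasible plan is also standard. The closest argument in spirit is that of Chiarini et al. (2024), who combine gluing with semiconcavity and a Talagrand inequality. Our observation is that, for a bounded cost, the $\chi^2$ cost of rounding is *quadratic* in the fraction of each row that is replaced, and one IPF update gains at least a multiple of the same quantity. This gives the contraction at once. The approximation errors then enter only through a triangle inequality.

## 2. Preliminaries

### 2.1. The Static Schrödinger Bridge Problem

Let $(\mathrm X,\mu_\star)$ and $(\mathrm Y,\nu_\star)$ be probability spaces, let $c$ be a bounded measurable cost, and put $c_\varepsilon=c/\varepsilon$. The static Schrödinger bridge solves the entropic optimal transport problem

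$$\inf_{\pi\in\Pi(\mu_\star,\nu_\star)}\ \int c_\varepsilon\,\mathrm d\pi+\mathrm{KL}(\pi\,|\,\mu_\star\otimes\nu_\star),$$

where $\Pi(\mu_\star,\nu_\star)$ is the set of couplings.

We write $\mu(f)=\int f\,\mathrm d\mu$, $(f\oplus g)(x,y)=f(x)+g(y)$ and $\operatorname{osc}f=\sup f-\inf f$. Double integrals are taken against $\mu_\star\otimes\nu_\star$. We use the normalization $\|\mu-\mu'\|_{\rm TV}=\sup_B|\mu(B)-\mu'(B)|$, so that $|\mu(f)-\mu'(f)|\le\|\mu-\mu'\|_{\rm TV}\operatorname{osc}f$. Throughout,

$$A:=e^{4\|c_\varepsilon\|_\infty}.$$

## 3. From the Dual Problem to Approximate IPF

### 3.1. Duality

For $\varphi\in L^1(\mu_\star)$ and $\psi\in L^1(\nu_\star)$, the dual objective and its gap are

$$G(\varphi,\psi)=\mu_\star(\varphi)+\nu_\star(\psi)-\iint e^{\varphi\oplus\psi-c_\varepsilon}+1,\qquad \Delta(\varphi,\psi)=\sup G-G(\varphi,\psi).$$

The inequality $e^z\ge1+z$ shows that $\sup G$ is finite. The supremum is attained at the Schrödinger potentials $(\varphi_\star,\psi_\star)$ (Nutz, 2022, Theorem 3.2), so $\Delta$ is the gap studied by Deng et al. (2023). Our proof does not use attainment.

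The exact IPF updates of bounded potentials are

$$T\varphi(y)=-\log\int_{\mathrm X} e^{\varphi(x)-c_\varepsilon(x,y)}\mu_\star(\mathrm dx),\qquad S\psi(x)=-\log\int_{\mathrm Y} e^{\psi(y)-c_\varepsilon(x,y)}\nu_\star(\mathrm dy).$$

Three standard facts follow from these formulas.

**(F1)** $T$ and $S$ are $1$-Lipschitz in the supremum norm. Indeed, changing the potential by at most $a$ multiplies the integrand by a factor in $[e^{-a},e^a]$.

**(F2)** $T\varphi$ and $S\psi$ have oscillation at most $2\|c_\varepsilon\|_\infty$, because moving the free variable changes the exponent by at most that amount. This remains true with any probability measures in place of $\mu_\star,\nu_\star$.

**(F3)** Integrating first in $x$ gives, for bounded $h$,

$$G(\varphi,T\varphi+h)=\mu_\star(\varphi)+\nu_\star(T\varphi)-\nu_\star(e^h-1-h).$$

In particular, $T\varphi$ maximizes $G(\varphi,\cdot)$. The symmetric identity holds for $S$.

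### 3.2. Approximate iterative proportional fitting (aIPF)

At iteration $k$, the approximate algorithm integrates against probability measures $\mu_{\star,k}\approx\mu_\star$ and $\nu_{\star,k}\approx\nu_\star$.

**Algorithm 1** (aIPF; Deng et al., 2023). Start from $\varphi_0=0$. For $k\ge0$, set

$$\psi_k(y)=-\log\int_{\mathrm X}e^{\varphi_k(x)-c_\varepsilon(x,y)}\mu_{\star,k}(\mathrm dx),\qquad \varphi_{k+1}(x)=-\log\int_{\mathrm Y}e^{\psi_k(y)-c_\varepsilon(x,y)}\nu_{\star,k}(\mathrm dy).$$

We write $\Delta_k=\Delta(\varphi_k,\psi_k)$ and measure the errors by

$$\delta:=\sup_{k\ge0}\ \max\big\{\|\mu_{\star,k}-\mu_\star\|_{\rm TV},\ \|\nu_{\star,k}-\nu_\star\|_{\rm TV}\big\}.$$

## 4. Convergence of Approximate IPF with Bounded Cost

**Assumption B1** (Bounded cost). *The cost $c$ is measurable and bounded.*

This is Assumption A1 of Deng et al. (2023) without continuity. The next two assumptions serve only to show that $\delta=O(\epsilon)$.

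**Assumption B2** (Score approximation). *Each of $\mathrm X,\mathrm Y$ is a domain in a Euclidean space or in a unit sphere. All the marginals have positive differentiable densities, and for all $k,x,y$,*

$$\Big\|\nabla\log\frac{\mathrm d\mu_{\star,k}}{\mathrm d\mu_\star}(x)\Big\|_2\le\epsilon(1+\|x\|_2),\qquad \Big\|\nabla\log\frac{\mathrm d\nu_{\star,k}}{\mathrm d\nu_\star}(y)\Big\|_2\le\epsilon(1+\|y\|_2).$$

This is their Assumption A3.

**Assumption B3** (State space). *There are $x_0\in\mathrm X$ and $\ell,a>0$ such that every $x\in\mathrm X$ is joined to $x_0$ by a piecewise smooth path in $\mathrm X$ of length at most $\ell(1+\|x\|_2)$, and $\int e^{a\|x\|_2^2}\mu_\star(\mathrm dx)<\infty$. The same holds for $(\mathrm Y,\nu_\star)$.*

Deng et al. (2023) denote their state space by $\mathbb S^d$ without defining it, and they integrate scores along segments in it. If $\mathbb S^d$ is the sphere or a bounded convex domain, **B3 holds automatically**. It also holds on bounded connected domains with smooth boundary, as in their later paper (Deng et al., 2024). If $\mathbb S^d$ is read as $\mathbb R^d$, then B3 asks for Gaussian tails. Proposition 1 shows that (1) can fail whenever either marginal lacks them, so on $\mathbb R^d$ no proof can avoid this condition.

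Their Lipschitz-score assumption A2 and fourth-moment assumption A4 are not used.

**Proof sketch.** Before the update of $\varphi$, some rows of the current plan have too much mass, while row $x$ lacks a fraction $t(x)\ge0$ of its mass. Pool the surplus and hand it to the deficient rows. The result is an exact coupling, which certifies that the gap after the update is at most $(A-1)\mu_\star(t^2)$. The update itself gains at least $\mu_\star(t^2)/2$, so the gap contracts (Lemma 1). Each approximate update is uniformly within $A\delta$ of the exact one, and $\delta=O(\epsilon)$ by integrating the score error (Lemma 2).

**Theorem 1.** *Under B1, the iterates of Algorithm 1 satisfy, for every $k\ge0$,*

$$\Delta_k\le\rho^k\Delta_0+8A^2\delta,\qquad \rho:=1-\frac1{2A-1}\le1-e^{-8\|c\|_\infty/\varepsilon}.\tag{2}$$

*If B2 and B3 also hold, then $\delta\le C\epsilon$, where $C$ depends only on $(\mathrm X,\mu_\star)$ and $(\mathrm Y,\nu_\star)$. In particular,*

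$$G(\varphi_\star,\psi_\star)-G(\varphi_k,\psi_k)\le\beta_\varepsilon^k\big(G(\varphi_\star,\psi_\star)-G(\varphi_0,\psi_0)\big)+O(\epsilon)$$

*uniformly in $k$, with $\beta_\varepsilon=1-e^{-24\|c\|_\infty/\varepsilon}$.*

Bound (2) holds on arbitrary probability spaces. The original proof relies on the estimate $|\mathrm d\mu_{\star,k}/\mathrm d\mu_\star-1|=O(\epsilon(1+\|x\|_2^2))$ and its analogue on $\mathrm Y$ (Deng et al., 2023, Eq. (40)). Under their moment assumption, these integrate to $\delta=O(\epsilon)$. Thus (2) also gives (1) in any other setting where that estimate is valid.

## 5. Conclusions and Limitation

Approximate linear convergence of IPF follows from weak duality applied to one rounded plan, together with the Lipschitz continuity of the updates. The constants remain exponential in $\|c\|_\infty/\varepsilon$, and we have not tried to optimize them. The argument compares any two rows of the plan pointwise, so it does not cover unbounded costs.

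## A. Proof of Convergence by Rounding

We first treat one exact update.

**Lemma 1.** *Assume B1. Let $\varphi$ be bounded, $\psi=T\varphi$ and $\varphi'=S\psi$. Then $\Delta(\varphi',\psi)\le\rho\,\Delta(\varphi,\psi)$.*

**Proof.** Put $K=e^{\varphi'\oplus\psi-c_\varepsilon}$ and $p=e^{\varphi-\varphi'}$. The definitions of $S$ and $T$, and (F2), give for all $x,x',y$

$$\int K(x,\cdot)\,\mathrm d\nu_\star=1,\qquad \int p\,K(\cdot,y)\,\mathrm d\mu_\star=1,\qquad K(x',y)\le A\,K(x,y).\tag{3}$$

In particular $\mu_\star(p)=1$, so the deficit $t=(1-p)_+$ and the surplus $s=(p-1)_+$ satisfy $\mu_\star(t)=\mu_\star(s)$.

*The coupling.* Define

$$q(y)=\frac{1}{\mu_\star(s)}\int s\,K(\cdot,y)\,\mathrm d\mu_\star,\qquad \gamma(x,y)=(1-t(x))K(x,y)+t(x)q(y).$$

If $\mu_\star(s)=0$, take any row $K(x',\cdot)$ for $q$. Since $q$ is an average of rows of $K$, (3) gives $\nu_\star(q)=1$ and $q(y)\le AK(x,y)$. The function $\gamma$ is positive and bounded. It is the density of a coupling of $\mu_\star$ and $\nu_\star$, because $1-t+s=p$ and hence

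$$\int\gamma(x,\cdot)\,\mathrm d\nu_\star=1,\qquad \int\gamma(\cdot,y)\,\mathrm d\mu_\star=\int(1-t+s)K(\cdot,y)\,\mathrm d\mu_\star=1.$$

*The remaining gap.* For every real $w$,

$$\gamma w-Ke^w+K\ \le\ \gamma\log\frac\gamma K-\gamma+K\ \le\ \frac{(\gamma-K)^2}{K}.$$

The first inequality is maximization over $w$, and the second is $\log z\le z-1$. Take $w=(f-\varphi')\oplus(g-\psi)$ with $f,g$ integrable. As $\gamma$ is a coupling, the left side integrates to $G(f,g)-G(\varphi',\psi)$. Taking the supremum over $f,g$ and using $\gamma-K=t(q-K)$, we obtain

$$\Delta(\varphi',\psi)\le\iint t^2\,\frac{(q-K)^2}{K}=\int t^2\Big(\int\frac{q^2}{K}\,\mathrm d\nu_\star-1\Big)\mathrm d\mu_\star\le(A-1)\,\mu_\star(t^2).\tag{4}$$

*The gain.* Where $p<1$ we have $p-1-\log p=-t-\log(1-t)\ge t^2/2$. Elsewhere $t=0$ and $p-1-\log p\ge0$. So (F3) for $S$ gives

$$\Delta(\varphi,\psi)-\Delta(\varphi',\psi)=\mu_\star(p-1-\log p)\ge\tfrac12\mu_\star(t^2).\tag{5}$$

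By (4) and (5), $\Delta(\varphi',\psi)\le2(A-1)\big(\Delta(\varphi,\psi)-\Delta(\varphi',\psi)\big)$, which rearranges to the claim. □

**Proof of Theorem 1.** Put $\eta=A\delta$. Fix $y$ and let $f=e^{\varphi_k-c_\varepsilon(\cdot,y)}$. By (F2) and $\varphi_0=0$, we have $\sup f\le A\inf f$. Therefore

$$e^{|\psi_k(y)-T\varphi_k(y)|}=1+\frac{|\mu_{\star,k}(f)-\mu_\star(f)|}{\min\{\mu_{\star,k}(f),\mu_\star(f)\}}\le1+\eta.\tag{6}$$

Thus $\|\psi_k-T\varphi_k\|_\infty\le\eta$, and in the same way $\|\varphi_{k+1}-S\psi_k\|_\infty\le\eta$. By (F1), $\|\varphi_{k+1}-ST\varphi_k\|_\infty\le2\eta$.

Let $E(\varphi):=\Delta(\varphi,T\varphi)=\sup G-\mu_\star(\varphi)-\nu_\star(T\varphi)$. By (F1), $E$ is $2$-Lipschitz in the supremum norm. By (F3), $E(\varphi)\le\Delta(\varphi,\psi)$ for all bounded $\psi$. Lemma 1 now yields

$$E(\varphi_{k+1})\le E(ST\varphi_k)+4\eta\le\Delta(ST\varphi_k,T\varphi_k)+4\eta\le\rho E(\varphi_k)+4\eta.$$

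Also $E(\varphi_0)\le\Delta_0$, and (F3) with (6) gives $\Delta_k\le E(\varphi_k)+2\eta$. Summing the geometric series,

$$\Delta_k\le\rho^k\Delta_0+4(2A-1)\eta+2\eta\le\rho^k\Delta_0+8A^2\delta.$$

Since $2A-1\le A^2$, we have $\rho\le1-e^{-8\|c_\varepsilon\|_\infty}\le\beta_\varepsilon$. This proves (2), and Lemma 2 below supplies $\delta\le C\epsilon$. □

Any other bounded $\varphi_0$ is handled by taking $\eta=Ae^{\operatorname{osc}\varphi_0}\delta$. The rate $\rho$ is unchanged.

### A.1. Auxiliary Results

**Lemma 2.** *Under B2 and B3, $\delta\le C\epsilon$, where $C$ depends only on $(\mathrm X,\mu_\star)$ and $(\mathrm Y,\nu_\star)$.*

**Proof.** Write $\mathrm d\mu_{\star,k}=Z^{-1}e^h\,\mathrm d\mu_\star$ with $h(x_0)=0$ and $Z=\mu_\star(e^h)$. The path from $x_0$ to $x$ in B3 stays in the ball of radius $\|x_0\|_2+\ell(1+\|x\|_2)$ about the origin. The mean value inequality along this path and B2 give

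$$|h(x)|\le\epsilon V(x),\qquad V(x):=C_0(1+\|x\|_2^2),$$

where $C_0$ depends only on $x_0$ and $\ell$. Let $\epsilon_0=a/C_0$, so that $\mu_\star(e^{\epsilon_0V})<\infty$.

Note that $\mu_\star(|e^h/Z-e^h|)=|1-Z|\le\mu_\star(|e^h-1|)$. For $\epsilon\le\epsilon_0$, the triangle inequality and convexity in $\epsilon$ then give

$$\|\mu_{\star,k}-\mu_\star\|_{\rm TV}=\tfrac12\mu_\star(|e^h/Z-1|)\le\mu_\star(|e^h-1|)\le\mu_\star(e^{\epsilon V}-1)\le\frac{\epsilon}{\epsilon_0}\,\mu_\star(e^{\epsilon_0V}).$$

For $\epsilon>\epsilon_0$ the last expression exceeds $1$, so it still bounds the distance. The same argument applies to $\nu_{\star,k}$. □

The proof of Theorem 1 is now complete. The last result concerns only its scope: on $\mathbb R^d$, bound (1) holds for all bounded costs and all approximations satisfying B2 exactly when both marginals have Gaussian tails.

**Proposition 1.** *Let $\mathrm X=\mathrm Y=\mathbb R^d$, and let $\mu_\star,\nu_\star$ have positive differentiable densities. Suppose that for one of them the integral of $e^{a\|\cdot\|_2^2}$ is infinite for every $a>0$. Then there are a smooth bounded cost and a number $b>0$ with the following property. For every $\epsilon>0$, some approximate marginals satisfying B2 give $\Delta_k\ge b$ for all $k\ge1$.*

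**Proof.** Let $u(x)=e^{-\|x\|_2^2}$ and $c_\varepsilon(x,y)=u(x)u(y)$. Suppose first that the heavy-tailed marginal is $\nu_\star$. The value $ST0(x)$ is a strictly increasing function of $u(x)$, so $ST0$ is not zero almost everywhere. By (F3) for $S$, $G(ST0,T0)>G(0,T0)$. Hence $b:=E(0)/2$ is positive.

Given $\epsilon>0$, take $\mu_{\star,k}=\mu_\star$ and $\nu_{\star,k}=\nu^R$ for all $k$, where $R>0$ and

$$\nu^R(\mathrm dy)=Z_R^{-1}\exp\Big(\frac\epsilon2\cdot\frac{R\|y\|_2^2}{R+\|y\|_2^2}\Big)\nu_\star(\mathrm dy).$$

The gradient of the exponent has norm at most $\epsilon\|y\|_2$, so B2 holds. As $R\to\infty$, monotone convergence gives $Z_R\to\infty$, while the exponent stays bounded on each ball. Thus $\nu^R$ gives vanishing mass to every ball, and $\nu^R(u)\to0$.

We have $1-u(y)\le e^{-c_\varepsilon(x,y)}\le1$, and $\operatorname{osc}\psi_k\le2$ by (F2). Therefore

$$1-e^2\nu^R(u)\le\frac{e^{-\varphi_{k+1}(x)}}{\nu^R(e^{\psi_k})}\le1\qquad\text{for all }x\text{ and }k\ge0.$$

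For large $R$ this gives $\operatorname{osc}\varphi_k\le b/2$ for all $k\ge1$. Since $E$ is $2$-Lipschitz and unchanged by adding constants,

$$\Delta_k\ge E(\varphi_k)\ge E(0)-2\operatorname{osc}\varphi_k\ge b.$$

If the heavy-tailed marginal is $\mu_\star$, exchange the two variables and use $\psi\mapsto\Delta(S\psi,\psi)$ in place of $E$. □

Letting $k\to\infty$ and then $\epsilon\to0$ shows that (1) fails in this situation. The density proportional to $e^{-\sqrt{1+\|x\|_2^2}}$ has a Lipschitz score and all moments, yet Proposition 1 applies to it. So Assumptions A1–A4 of Deng et al. (2023) do not by themselves suffice on $\mathbb R^d$. Their proof uses boundedness of the state space in their Lemma 7, where $e^z\le1+2z$ is applied with $z$ of order $\epsilon(1+\|x\|_2^2)$.
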